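# General Inclusions over Unary Fuzzy Concrete Domains: A Decidability Dichotomy for Zadeh Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when general concept inclusions can be added to description logics with fuzzy concrete domains. The setting is Zadeh logic over witnessed models, with crisp thresholds and a fixed finite set of unary, continuous, piecewise monotone predicates and modifiers with rational break points. These functions act on the truth degrees. The results are: (*i*) if some orbit of this action is infinite, then $\mathcal{ALC}(\mathbf D)$ is undecidable; (*ii*) if all orbits are finite and function values can be compared effectively, then even $\mathcal{SHOIN}(\mathbf D)$ without counting on concrete roles is decidable; (*iii*) for rational trapezoids without modifiers, decidability holds iff overlapping ramps have equal width; and (*iv*) three right shoulders, with crisp lower bounds, make the negation-free logic $\mathcal{EL}(\mathbf D)$ $\Pi^1_1$-complete and let it define every computable nondecreasing modifier.

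## 1 INTRODUCTION

*Description Logics* (DLs) underlie the ontology language OWL. Many notions that an ontology has to describe, such as "young" or "fast", are vague properties of a number. Straccia [17] introduced *fuzzy concrete domains* to represent them by explicit membership functions. Together with modifiers such as "very", they are now part of Fuzzy OWL 2 [5].

The calculus of [17] handles acyclic terminologies and assumes finitely many truth degrees. It leaves open the treatment of general concept inclusions (GCIs) and the extension to $\mathcal{SHOIN}(\mathbf D)$. GCIs were later shown to cause undecidability under the Łukasiewicz and product t-norms [2, 7, 8]. Zadeh logic, with $\min$, $\max$ and $1-x$, stays decidable in the absence of fuzzy predicates and modifiers [3, 15].

We show that the membership functions themselves can destroy decidability, and we determine exactly when they do. If `Young` and `Adult` are applied to the same age, the degree of one determines the degree of the other. An inclusion can pass this degree on to another individual, where the step is repeated. The degrees reachable in this way form an *orbit*.

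For the unary, piecewise monotone vocabularies and the witnessed semantics of Section 2, we prove the following.

1. A single infinite orbit makes $\mathcal{ALC}(\mathbf D)$ undecidable. No algebraic assumption on the functions is needed.
2. If all orbits are finite, then finitely many degrees suffice. For effective vocabularies, this gives a decision procedure for $\mathcal{SHOIN}(\mathbf D)$ without counting on concrete roles. The finiteness assumption of [17] is therefore harmless in exactly these cases.
3. For rational trapezoids, the criterion can be read off the parameters.
4. For three right shoulders and crisp lower bounds, entailment is $\Pi^1_1$-complete already in $\mathcal{EL}(\mathbf D)$. This logic has no negation, disjunction or value restriction, yet it has no sound and complete effective calculus.

Section 2 defines the logics and the orbits. Section 3 states the results and proves the dichotomy. Section 4 covers earlier work and Section 5 lists open questions. The appendices prove items 3 and 4.

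## 2 FUZZY DOMAINS AND THEIR ORBITS

**Syntax.** A *vocabulary* $\mathcal V$ consists of a compact real interval $\Delta_{\mathbf D}$ with rational endpoints, finitely many *fuzzy predicates* $d\colon\Delta_{\mathbf D}\to[0,1]$, and finitely many *modifiers* $m\colon[0,1]\to[0,1]$. All these functions are continuous. We require that $\Delta_{\mathbf D}$ and $[0,1]$ are cut at finitely many rational points into closed intervals, the *pieces*, on which each function is constant or strictly monotone. As in [17], the crisp predicates $\le_q$ and $\ge_q$ are also available, for rational $q\in\Delta_{\mathbf D}$.

The concepts of $\mathcal{ALC}(\mathbf D)$ are
$$C\longrightarrow \top\mid\bot\mid A\mid C\sqcap C\mid C\sqcup C\mid\neg C\mid m(C)\mid\exists R.C\mid\forall R.C\mid\exists T.D\mid\forall T.D .$$
Here $R$ is an abstract role, $T$ is a concrete role, and $D$ is a fuzzy or crisp predicate or its negation. Some roles are *features*, and $t$ always denotes a concrete feature.

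A knowledge base $\mathcal K$ is a finite set of GCIs $C\sqsubseteq C'$, assertions $\langle a{:}C,n\rangle$ and $\langle(a,b){:}R,n\rangle$ with $n$ rational, and (in)equalities between individuals. We write $C=C'$ for two inclusions.

We use two further logics.

- $\mathcal{SHOIN}^-(\mathbf D)$ adds nominals and, for abstract roles, inverses, inclusions, transitivity and number restrictions. Number restrictions are on simple roles and are written in unary. Concrete roles may be features but are not otherwise counted.
- $\mathcal{EL}(\mathbf D)$ allows only $\top$, $A$, $\sqcap$, $\exists R.C$ and $\exists t.D$, where $D$ is a fuzzy predicate or some $\ge_q$. It has no abstract features.

**Semantics.** Concepts and roles take values in the real interval $[0,1]$. We read $\sqcap,\sqcup,\neg$ as $\min,\max,1-x$, apply modifiers pointwise, and put
$$(\exists R.C)^{\mathcal I}(u)=\sup_w\min(R^{\mathcal I}(u,w),C^{\mathcal I}(w)),\qquad \forall R.C=\neg\exists R.\neg C .$$
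Concrete roles are treated in the same way. A feature gives each individual at most one filler of positive degree. Inclusions are pointwise inequalities, and $\langle\alpha,n\rangle$ requires $\alpha^{\mathcal I}\ge n$.

Nominals are crisp, and transitivity is taken with respect to $\min$. The value of $({\ge}k\,R)$ at $u$ is the supremum of $\min_iR^{\mathcal I}(u,w_i)$ over distinct $w_1,\dots,w_k$, and $({\le}k\,R)=\neg({\ge}k{+}1\,R)$.

Models are *witnessed* [11]: the suprema above are attained. We write $\mathcal K\models\langle a{:}C,n\rangle$ if all models of $\mathcal K$ satisfy the assertion, and call this problem *entailment*. The infimum of $(a{:}C)^{\mathcal I}$ over all models is $glb(\mathcal K,a{:}C)$.

**Orbits.** The *links* of $\mathcal V$ are the following homeomorphisms between closed subintervals of $[0,1]$:

- the negation $x\mapsto1-x$;
- $m|_J$ and $(m|_J)^{-1}$, where the modifier $m$ is strictly monotone on the piece $J$;
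- $d'\circ(d|_J)^{-1}$, where the fuzzy predicates $d,d'$ are both strictly monotone on the piece $J$.

There are finitely many links, and they are closed under inverses. The *neighbours* of a degree $x$ are its images under the links defined at $x$. The connected components of this graph are the *orbits*. We call $\mathcal V$ *tame* if all orbits are finite.

**Example 1** *Let* `Young` *be the left shoulder $L(v;10,30)$ and* `Adult` *the right shoulder $R(v;16,21)$. An age in $[16,21]$ that is* `Adult` *to degree $x$ is* `Young` *to degree $0.7-x/4$. Iterating this link from $0$ gives infinitely many degrees, so the vocabulary is not tame.*

A degree is *named* if it is rational or has the form $d(q)$ or $m(q)$ with $q$ rational. Let $E_0$ consist of the endpoints of the pieces of $[0,1]$ and the values of the fuzzy predicates and modifiers at endpoints of pieces. This is a finite set of named degrees. It contains $0$, $1$, the endpoints of the domain of every link, and every value that a function of $\mathcal V$ takes on a piece where it is constant.

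We call $\mathcal V$ *effective* if the following is decidable for any two fixed, possibly empty, compositions $f,f'$ of fuzzy predicates, modifiers and links: given rationals $q,q'$, are $f(q)$ and $f'(q')$ defined with $f(q)\le f'(q')$? If the functions are semialgebraic over $\mathbb Q$, quantifier elimination in a fixed formula gives a polynomial-time test. This covers rational piecewise linear functions, $x^2$ and $\sqrt x$.

## 3 REASONING WITH GENERAL INCLUSIONS

**Theorem 1** *Fix a vocabulary $\mathcal V$.*

*(a) Suppose $\mathcal V$ is tame. Then every satisfiable $\mathcal{SHOIN}^-(\mathbf D)$ knowledge base has a model with finitely many degrees. If $\mathcal V$ is also effective, entailment is decidable. If $\mathcal V$ is semialgebraic over $\mathbb Q$, entailment is in ExpTime for $\mathcal{ALC}(\mathbf D)$ and in coNExpTime for $\mathcal{SHOIN}^-(\mathbf D)$.*

*(b) Suppose $\mathcal V$ is not tame. Then satisfiability and entailment in $\mathcal{ALC}(\mathbf D)$ are undecidable, and no algorithm distinguishes $glb=0$ from $glb=1$. Moreover, some satisfiable knowledge base has no model with finitely many degrees.*

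A *ramp* of a trapezoidal, triangular or shoulder function is an interval on which it passes linearly from $0$ to $1$ or from $1$ to $0$.

**Corollary 1** *Let $\mathcal V$ consist of continuous trapezoidal, triangular and shoulder predicates with rational parameters in $\Delta_{\mathbf D}$, and no modifiers. Entailment in $\mathcal{ALC}(\mathbf D)$, and likewise in $\mathcal{SHOIN}^-(\mathbf D)$, is decidable iff any two ramps whose interiors meet have the same width.*

Let $\mathcal V_3$ have the domain $[0,2]$, no modifiers, and the three right shoulders $R(v;0,2)$, $R(v;0,1)$ and $R(v;1,2)$.

**Theorem 2** *Consider $\mathcal{EL}(\mathbf D)$ over $\mathcal V_3$.*

*(a) Entailment is $\Pi^1_1$-complete. Hardness holds on instances whose $glb$ is $0$ or $1$.*

*(b) For every computable nondecreasing $f\colon[0,1]\to[0,1]$ there are a finite set $\mathcal T$ of GCIs and concept names $A,B$ such that $glb(\mathcal T\cup\{\langle a{:}A,n\rangle\},a{:}B)=f(n)$ for all $n$.*

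Corollary 1 is proved in Appendix A and Theorem 2 in Appendix B. We now prove Theorem 1.

**Finite orbits.** If $V\supseteq E_0$ is finite, its *cells* are the open intervals between consecutive points of $V$.

**Proposition 1** *Suppose all named degrees have finite orbits. Then the sizes of all orbits are bounded by a constant. Further, every finite $V\supseteq E_0$ closed under links extends to a set $W$, closed under links, that has exactly one point in each cell of $V$.*

*Proof.* A link defined at some point of a cell is defined on its closure. The image of the cell is an open interval with endpoints in $V$. It contains no point of $V$, because $V$ is closed under the inverse link. So links map cells onto cells.

The compositions of links that map a cell $I$ onto itself thus induce a group $G_I$ of homeomorphisms of $I$. An increasing element other than the identity would move some rational. The iterates of that rational would be strictly monotone, giving an infinite orbit. Hence $G_I$ is trivial or consists of the identity and one decreasing map. In both cases it has a fixed point.

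From each class of cells connected by links, choose one cell $I$ and a fixed point of $G_I$, and add the orbit of this point to $V$. Two compositions from $I$ to the same cell differ by an element of $G_I$. So this orbit meets each cell of the class exactly once, and we obtain $W$.

For the same reason, any orbit meets a cell at most twice. Taking for $V$ the union of the orbits of $E_0$ bounds all orbit sizes by $2|V|$. ∎

Let $\mathcal V$ be tame, and fix $\mathcal K$ and a query $\langle a{:}C,n\rangle$. Let $V$ be the union of the orbits of $E_0$, of the degrees in the input, and of all $d(q)$ with $d$ a fuzzy predicate and $q$ a threshold in the input. Take $W$ from Proposition 1. Its size is linear in the input.

Let $\pi\colon[0,1]\to W$ fix $V$ and send each cell to its point in $W$. The map $\pi$ is nondecreasing and commutes with $\min$, $\max$ and all links. It also commutes with modifiers, since on each piece a modifier is a link or a constant in $V$. Finally, for $\gamma\in V$, we have $\pi(x)\ge\gamma$ iff $x\ge\gamma$.

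**Proposition 2** *There is a set $U\subseteq\Delta_{\mathbf D}$ of polynomial size with the following property. For every model $\mathcal I$ of $\mathcal K$ there is a model $\mathcal J$, with degrees in $W$ and concrete fillers in $U$, such that $C'^{\mathcal J}=\pi\circ C'^{\mathcal I}$ for all subconcepts $C'$ of the input.*

*Proof.* Cut $\Delta_{\mathbf D}$ at the endpoints of the pieces and at the thresholds in the input. Define $\sigma\colon\Delta_{\mathbf D}\to\Delta_{\mathbf D}$ to fix the cut points. Let $J$ be an open interval between consecutive cut points. If all fuzzy predicates are constant on $J$, let $\sigma$ send $J$ to its midpoint. Otherwise choose $d$ strictly monotone on $J$ and put
$$\sigma(v)=(d|_J)^{-1}(\pi(d(v))).$$
This is defined because $d(J)$ is an open interval with endpoints in $V$.

On $J$, any other fuzzy predicate is a constant in $V$ or is $d$ followed by a link. Hence $D(\sigma(v))=\pi(D(v))$ for all $v$ and every fuzzy, crisp or negated predicate $D$ in the input. Let $U$ be the image of $\sigma$.

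Obtain $\mathcal J$ by applying $\pi$ to concept names and abstract roles, and by setting
$$T^{\mathcal J}(u,o)=\max\{\pi(T^{\mathcal I}(u,v)):\sigma(v)=o\},\qquad\max\emptyset=0 .$$
A nondecreasing map commutes with attained suprema. So the claimed identity follows by induction on concepts. Features remain functional, since $\pi(0)=0$. Inclusions and transitivity are preserved by monotonicity, and assertions are preserved because their degrees lie in $V$. ∎

*Proof of Theorem 1(a).* The first claim is Proposition 2. By the same proposition, the query fails iff it fails in a model over $W$ and $U$. We encode such models by cuts, following [3, 16].

For $\gamma\in W\setminus\{0\}$, take crisp names $C_\gamma$ and $R_\gamma$, meaning "degree at least $\gamma$", for all subconcepts and abstract roles. For $o\in U$, take a crisp concept name $T_{o,\gamma}$, meaning $T(u,o)\ge\gamma$. Add axioms saying that each cut is included in the lower ones. Write $\beta^+$ for the successor of $\beta$ in $W$, and put $C_0=\top$ and $C_{1^+}=\bot$. After eliminating $\sqcup$, $\forall$ and at-most restrictions by duality, add
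$$(C\sqcap C')_\gamma=C_\gamma\sqcap C'_\gamma,\qquad(\exists R.C)_\gamma=\exists R_\gamma.C_\gamma,\qquad({\ge}k\,R)_\gamma=({\ge}k\,R_\gamma),$$
$$(\exists T.D)_\gamma=\bigsqcup_{o\in U,\ D(o)\ge\gamma}T_{o,\gamma},\qquad f(C)_\gamma=\bigsqcup_{\beta\in W,\ f(\beta)\ge\gamma}(C_\beta\sqcap\neg C_{\beta^+}),$$
where $f$ is negation or a modifier. Nominals, $\top$ and $\bot$ equal all their cuts.

Inclusions, inverses, transitivity and functionality of abstract roles are imposed at each level. For a concrete feature $t$, the concepts $t_{o,\gamma}$ with different $o$ are declared disjoint. An assertion of positive degree becomes a crisp assertion about the cut at that degree.

Models of the translation correspond to models over $W$ and $U$: the value of an expression is the largest level at which it holds. So the query is entailed iff the translation together with $a{:}\neg C_n$ is unsatisfiable.

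To write down the translation, we need only the order of $V$, the positions in $V$ of the input degrees and of the predicate values at cut points, and the action of the links and modifiers on $V$. The action on cells follows by monotonicity. As orbit sizes are bounded, each point of $V$ is the value at a known rational of one of finitely many fixed compositions. Effectiveness therefore supplies this information, in polynomial time in the semialgebraic case.

The translation has polynomial size. It lies in crisp $\mathcal{SHOIN}$, and in $\mathcal{SHIQ}$ if the input is in $\mathcal{ALC}(\mathbf D)$. Knowledge base satisfiability in these logics is in NExpTime and ExpTime, respectively [18]. ∎

Note that bisection then computes the $glb$ to any precision.

**Programs over degrees.** For a link $g$ with domain $[l_g,r_g]$, put $\hat g(x)=g(\min(\max(x,l_g),r_g))$. *Terms* are built from variables $x_1,\dots,x_k$ and named degrees by the functions $\hat g$.

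A *program* is a finite set of clauses $P(x_1,\dots,x_k)\leftarrow\varphi$. Each body $\varphi$ is built by $\wedge$ and $\vee$ from true, false, strict comparisons $s<s'$ of terms, and calls $P'(s_1,\dots,s_k)$. A fact $P(\mathbf c)$, with $\mathbf c\in[0,1]^k$, is *derivable* if it has a finite derivation from the clauses.

**Proposition 3** *From a program and a predicate $G$ one can compute a satisfiable $\mathcal{ALC}(\mathbf D)$ knowledge base $\mathcal K$ such that $a{:}G$ has value $1$ in all models if $G(\mathbf 0)$ is derivable, and value $0$ in some model otherwise.*

*Proof.* Take a concept name $Y_s$ for every variable, every subterm and every constant needed below. The assertions fix $Y_{x_i}(a)=0$, and $Y_n(a)=n$ for the rational constants $n$. For the latter we use $\langle a{:}Y_n,n\rangle$ and $\langle a{:}\neg Y_n,1-n\rangle$.

For a constant $m(q)$, add $Y_{m(q)}=m(Y_q)$. For a constant $d(q)$, add $\top\sqsubseteq\exists t.{\ge_q}\sqcap\exists t.{\le_q}$ and $Y_{d(q)}=\exists t.d$. Here and below, each use of $t$ has its own fresh feature.

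For a term $\hat g(s)$, write $Y=Y_{\hat g(s)}$ and $Z=(Y_s\sqcup Y_{l_g})\sqcap Y_{r_g}$. With $J=[j,j']$, add:

| Link $g$ | Axioms |
|---|---|
| $1-x$ | $Y=\neg Z$ |
| $m\vert_J$ | $Y=m(Z)$ |
| $(m\vert_J)^{-1}$ | $Y_j\sqsubseteq Y$, $\ Y\sqsubseteq Y_{j'}$, $\ m(Y)=Z$ |
| $d'\circ(d\vert_J)^{-1}$ | $\top\sqsubseteq\exists t.{\ge_j}\sqcap\exists t.{\le_{j'}}$, $\ \exists t.d=Z$, $\ \exists t.d'=Y$ |

Say that $u$ *stores* $\mathbf c$ if $Y_{x_i}(u)=c_i$ for all $i$ and $Y_n(u)=n$ for all rational constants. The axioms then force $Y_s(u)=s(\mathbf c)$ for every term $s$.

For each argument tuple $\mathbf s$ of a call, take a role $R_{\mathbf s}$ and add
$$\top\sqsubseteq\exists R_{\mathbf s}.\top,\qquad Y_{s_i}\sqsubseteq\forall R_{\mathbf s}.Y_{x_i},\qquad\exists R_{\mathbf s}.Y_{x_i}\sqsubseteq Y_{s_i}.$$
Add the last two axioms also with $Y_n$ on both sides, for each rational constant $n$. An individual storing $\mathbf c$ now has an $R_{\mathbf s}$-successor of degree $1$, and that successor stores $\mathbf s(\mathbf c)$.

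For each comparison $s<s'$, take a name $L$ with $L\sqcap\neg L\sqsubseteq\bot$ and $\neg L\sqcap Y_{s'}\sqsubseteq Y_s$. Then $L$ is crisp, and it equals $1$ wherever $Y_s<Y_{s'}$.

Finally, translate each clause into $\varphi^*\sqsubseteq P$. The concept $\varphi^*$ uses $\sqcap,\sqcup,\top,\bot$ for the Boolean operations, $L$ for a comparison, and $\exists R_{\mathbf s}.P'$ for a call.

By induction on derivations, if $P(\mathbf c)$ is derivable, then $P(u)=1$ at every $u$ storing $\mathbf c$.

Conversely, take the domain $[0,1]^k$ with $a=\mathbf 0$ and $Y_s(\mathbf c)=s(\mathbf c)$. Let $R_{\mathbf s}$ be the crisp graph of $\mathbf s$, and give each feature its forced value. Let $L$ be the truth value of its comparison, and let $P(\mathbf c)$ be $1$ if derivable and $0$ otherwise. This is a model. It is witnessed because all roles are functional. ∎

**Infinite orbits.** We next simulate counters in an arbitrary infinite orbit. There are two obstacles. The orbit need not come from iterating a single link, and it may be dense, as happens for two incommensurable shifts. Also, programs cannot test equality.

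We therefore represent a number by a *graph distance* to a small neighbourhood of a finite set. The program guesses this neighbourhood. Every guess gives a sound simulation, and a sufficiently small one captures a halting run.

**Proposition 4** *Suppose a named degree $e$ has an infinite orbit. From a two-counter machine one can compute a program in which $G(\mathbf 0)$ is derivable iff the machine halts from zero counters.*

*Proof.* Let $E=E_0\cup\{e\}$ and let $O$ be the union of the orbits of $E$. For each $b\in E\setminus\{0\}$ that is not a limit of $O$ from the left, fix a rational $p\in[0,b)$ with $[p,b)\cap O=\emptyset$. Do the same on the right for $b\ne1$. Let $E'$ be $E$ together with these rationals, and let $\Omega$ be the union of its orbits. These choices do not depend on the machine. Note that $\Omega$ is the closure of $E'$ under the functions $\hat g$.

*Abbreviations.* Arguments that are not displayed are passed on unchanged. We write $\exists z\,\varphi$ for $\bigvee_{b\in E'}S(b)$, where $S$ is a new predicate with the clause
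$$S(z)\leftarrow\varphi\vee\bigvee_gS(\hat g(z)).$$
This expresses existential quantification over $\Omega$. Further, put
$$\Box_{x'\sim x}\,\varphi(x')=\bigwedge_g\bigl(x<l_g\vee r_g<x\vee\varphi(\hat g(x))\bigr),$$
$$\Diamond_{x'\sim x}\,\varphi(x')=\bigvee_g\bigl(l_g<x\wedge x<r_g\wedge\varphi(\hat g(x))\bigr).$$
The first formula says that all neighbours of $x$ satisfy $\varphi$. The second implies that some neighbour does, and is equivalent to this if $x\notin E$.

Take variables $p_b,q_b$ for $b\in E$ and put
$$\mathit{In}(x)=\bigvee_{b\in E}(p_b<x\wedge x<q_b),\qquad\mathit{Out}(x)=\bigwedge_{b\in E}(x<p_b\vee q_b<x).$$
As exceptions, $p_0$ and $q_1$ stand for $-\infty$ and $+\infty$, so comparisons with them are replaced by their truth values.

*The program.* Its first two clauses are
$$\mathit{Le}(x,y)\leftarrow\mathit{In}(x)\vee\bigl(\mathit{Out}(y)\wedge\Diamond_{x'\sim x}\Box_{y'\sim y}\,\mathit{Le}(x',y')\bigr),$$
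$$\mathit{Next}(x,y)\leftarrow\mathit{Out}(y)\wedge\Box_{y'\sim y}\,\mathit{Le}(x,y')\wedge\Diamond_{y'\sim y}\,\mathit{Le}(y',x).$$
An instruction $i$ that increments the first counter and goes to $j$ gives
$$H_i(x,y)\leftarrow\exists z\,(\mathit{Next}(x,z)\wedge H_j(z,y)).$$
An instruction $i$ that goes to $j$ if the first counter is zero, and otherwise decrements it and goes to $j'$, gives
$$H_i(x,y)\leftarrow(\mathit{In}(x)\wedge H_j(x,y))\vee\exists z\,(\mathit{Next}(z,x)\wedge H_{j'}(z,y)).$$
The second counter is treated symmetrically. The clause for the halting instruction has the body true. With $0$ the initial instruction, the last clause is
$$G\leftarrow\exists\mathbf p\,\exists\mathbf q\,(\mathit{In}(0)\wedge H_0(0,0)).$$

*Soundness.* Fix any values of $\mathbf p,\mathbf q$ and let $\Gamma=[0,1]\cap\bigcup_b[p_b,q_b]$. Let $\rho(x)\in\mathbb N\cup\{\infty\}$ be the graph distance from $x$ to $\Gamma$. Then $\mathit{In}(x)$ implies $\rho(x)=0$. Also, $\mathit{Out}(y)$ implies $\rho(y)=1+\min_{y'}\rho(y')$, where $y'$ ranges over the neighbours of $y$.

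By induction on derivations, $\mathit{Le}(x,y)$ implies $\rho(x)\le\rho(y)$. Indeed, the second disjunct gives a neighbour $x'$ of $x$ with
$$\rho(x)\le1+\rho(x')\le1+\min_{y'}\rho(y')=\rho(y).$$
It follows that $\mathit{Next}(x,y)$ implies $\rho(y)=\rho(x)+1$. A derivation of $G$ therefore yields a halting run from zero counters, with the counters read through $\rho$.

*Completeness.* Suppose the machine halts with counters never exceeding $N$. Let $\delta(x)$ be the graph distance from $x$ to $E$. Each set $\{x:\delta(x)\le r\}$ is finite, while $O$ is infinite. So $\delta$ is unbounded on $O$, and along shortest paths it takes every value in $\mathbb N$.

Let $Z=\{x:\delta(x)\le2N\}$, a finite subset of $O$. Choose $p_b<b<q_b$ in $\Omega$ with $[p_b,q_b]\cap Z=\{b\}$. This is possible: on a side where $O$ accumulates at $b$, take a close enough point of $O$, and otherwise take the rational fixed above. Now $\mathit{In}$ holds on $E$ and $\mathit{Out}$ holds on $Z\setminus E$.

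We claim that $\mathit{Le}(x,y)$ is derivable whenever $\delta(x)\le\delta(y)$ and $\delta(x)+\delta(y)\le2N$. We use induction on $\delta(x)$. If $\delta(x)=0$, then $\mathit{In}(x)$ holds. Otherwise $\mathit{Out}(y)$ holds and $x\notin E$, so $\Diamond$ can select a neighbour $x'$ with $\delta(x')=\delta(x)-1$. Every neighbour $y'$ of $y$ has $|\delta(y')-\delta(y)|\le1$, so the induction hypothesis applies to $(x',y')$.

By the claim, $\mathit{Next}(x,y)$ is derivable whenever $\delta(y)=\delta(x)+1\le N$. Represent each counter value $r$ by a point of $O$ with $\delta=r$. Following the halting run backwards then derives $G$. ∎

*Proof of Theorem 1(b).* By Proposition 1, some named degree has an infinite orbit. Propositions 3 and 4 turn a two-counter machine into a knowledge base whose $glb$ for $a{:}G$ is $1$ if the machine halts and $0$ otherwise. Adding $\langle a{:}\neg G,1\rangle$ makes it satisfiable iff the machine does not halt. Halting from zero counters is undecidable [13].

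In every model, the successors created for the calls to $S$ store all points of $\Omega$. So every model has infinitely many degrees. ∎

Note that if the roles $R_{\mathbf s}$ are declared to be features, this proof works without the witnessing assumption.

## 4 RELATED WORK

Fuzzy $\mathcal{ALC}(\mathbf D)$ and the question about GCIs are due to Straccia [17]. Without fuzzy predicates and modifiers, GCIs under Zadeh logic are decided in [3, 15]. The cut translation used for Theorem 1(a) comes from [3, 16], and [4] extends such translations to datatypes and modifiers using a finite set of degrees. Theorem 1 identifies when a finite set can be faithful to the $[0,1]$ semantics with pointwise inclusions. Merz, Peñaloza and Turhan [12] obtain decidability for fuzzy concrete domains while keeping the concepts crisp.

Undecidability caused by t-norms is established in [2, 7, 8], and for $\mathcal{EL}$ under Łukasiewicz logic in [6]. Passing degrees along roles, as in Proposition 3, is standard in that work. Those proofs use the arithmetic of the t-norm, which $\min$ lacks. On the positive side, Gebhart, Schröder and Wild [10] show that Zadeh $\mathcal{ALC}$ with rational shifts and GCIs is ExpTime-complete, even when the shifts are part of the input. Each finite set of such shifts is a tame vocabulary.

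The predicate $\mathit{Le}$ adapts the stage comparison technique for inductive definitions [19] to a setting without equality. In Appendix B, the idea of applying arithmetic to a prime-coded counter and undoing it on return from a recursive call is taken from Schmitz and Zetzsche [14]. Recursion over affine digit maps is familiar from Real PCF [9]. Here it is restricted to nondecreasing functions of one real argument. Theorem 2 contrasts with crisp $\mathcal{EL}$ with lower-bound predicates, which is decidable in polynomial time [1].

## 5 CONCLUSIONS AND OUTLOOK

For the effective vocabularies considered here, three properties coincide: all orbits are finite, finitely many degrees suffice, and reasoning with GCIs is decidable. The boundary is the same for $\mathcal{ALC}(\mathbf D)$ and $\mathcal{SHOIN}^-(\mathbf D)$. For trapezoids, an ontology editor can check it by comparing ramp widths.

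We do not know whether tameness is decidable for arbitrary rational piecewise linear vocabularies. Predicates of higher arity and counting on concrete roles are not covered. For $\mathcal{EL}(\mathbf D)$ we have treated one vocabulary, and a full classification remains open.

## A TAME AND NON-TAME MEMBERSHIP FUNCTIONS

*Proof of Corollary 1.* The vocabulary is effective, so by Theorem 1 it suffices to characterize tameness.

Suppose overlapping ramps have equal width. Then every link has the form $x\mapsto\pm x+r$ with $r$ rational. If $N$ is a common denominator of these $r$, the orbit of $x$ lies in the finite set $(\pm x+\frac1N\mathbb Z)\cap[0,1]$.

Conversely, let ramps $I,I'$ of different widths meet in a nondegenerate interval $J$. Let $u,u'$ be the increasing affine maps of $I,I'$ onto $[0,1]$. Each agrees on its ramp with a predicate or its negation. Hence $u(v)$ and $u'(v)$ lie in the same orbit for all $v\in J$. The intervals $u(J)$ and $u'(J)$ have different lengths.

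If one ramp contains the other, one of these intervals is $[0,1]$. Otherwise one of them contains $0$ and the other contains $1$, and after negating one of the maps both contain $0$. In either case one interval is properly contained in the other.

So $u\circ u'^{-1}$ or its inverse is an injective affine contraction of an interval into itself, and it preserves orbits. Every point of that interval other than the fixed point has an infinite orbit. ∎

The criterion also settles other common cases. Suppose there are no modifiers, at most two predicates are nonconstant on each piece, and any such two sum to $1$ there. This holds for the usual fuzzy partitions, whatever their shapes. Then all links are restrictions of $x$ or $1-x$, and the vocabulary is tame.

On the other hand, a modifier that is an increasing bijection other than the identity has infinite orbits. Thus $x^2$, $\sqrt x$ and the piecewise linear `very` of [17] each make $\mathcal{ALC}(\mathbf D)$ with GCIs undecidable.

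## B RECURSION IN FUZZY $\mathcal{EL}(\mathbf D)$

Write $d(v)=v/2$, $d_0(v)=\min(v,1)$ and $d_1(v)=\max(v-1,0)$ for the predicates of $\mathcal V_3$. For each *basic function* $f$ in the table, let $f(C)\sqsubseteq C'$ abbreviate
$$\top\sqsubseteq\exists t.D_1,\qquad C\sqsubseteq\exists t.D_2,\qquad\exists t.D_3\sqsubseteq C',$$
with $t$ fresh.

| $f(x)$ | $D_1$ | $D_2$ | $D_3$ |
|---|---|---|---|
| $\ell(x)=x/2$ | $\ge_0$ | $d_0$ | $d$ |
| $h(x)=(1+x)/2$ | $\ge_1$ | $d_1$ | $d$ |
| $\bar\ell(x)=\min(2x,1)$ | $\ge_0$ | $d$ | $d_0$ |
| $\bar h(x)=\max(2x-1,0)$ | $\ge_0$ | $d$ | $d_1$ |
| $\tau(x)=1$ if $x=1$, else $0$ | $\ge_0$ | $d$ | $\ge_2$ |

The first axiom gives $t$ a filler of degree $1$. Considering the least filler allowed by the first two axioms shows that the three can be satisfied iff $f\circ C^{\mathcal I}\le C'^{\mathcal I}$.

**Finite systems.** A *system* consists of finitely many equations $F_j(x)=e_j$. The terms $e_j$ are built from the single variable $x$ by $\min$, $\max$, basic functions and the unknowns $F_i$. The nondecreasing maps $[0,1]\to[0,1]$ form a complete lattice, on which the right-hand sides act monotonically. So there is a least solution, reached by transfinite iteration from $0$.

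A function is *definable* if it is a component of such a least solution. Definable functions may be used in further systems, by adjoining their equations.

**Proposition 5** *From a system one can compute a set $\mathcal T$ of $\mathcal{EL}(\mathbf D)$ inclusions, with a name $Y_s$ for each subterm $s$, such that its least solution satisfies*
$$glb(\mathcal T\cup\{\langle a{:}Y_x,n\rangle\},\,a{:}Y_{e_j})=F_j(n).$$

*Proof.* For the subterms that occur, and for basic $f$, add
$$Y_s\sqcap Y_{s'}\sqsubseteq Y_{\min(s,s')},\quad Y_s\sqsubseteq Y_{\max(s,s')},\quad Y_{s'}\sqsubseteq Y_{\max(s,s')},\quad f(Y_s)\sqsubseteq Y_{f(s)}.$$
With new names $X,B_j$, add $\bar h(X)\sqsubseteq Y_x$ and $\ell(Y_{e_j})\sqsubseteq B_j$. For each call $c=F_j(s)$, take a role $R_c$ and add
$$h(Y_s)\sqsubseteq\exists R_c.X,\qquad\bar\ell(\exists R_c.B_j)\sqsubseteq Y_c .$$
Thus arguments travel in $[\frac12,1]$ and results in $[0,\frac12]$, so the role degree never truncates a result.

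Let $F^\alpha$ be the $\alpha$-th stage of the iteration. We show by induction on $\alpha$ that every model satisfies $Y_{e_j}(u)\ge F_j^\alpha(Y_x(u))$ for all $u$ and $j$. Stage $0$ and limit stages are immediate.

For a successor stage, we show $Y_s(u)\ge s^\alpha(Y_x(u))$ by induction on $s$, where $s^\alpha$ interprets the unknowns by $F^\alpha$. Only a call $c=F_j(s)$ needs an argument. There is a witness $w$ with $R_c(u,w)\ge\frac12$ and $X(w)\ge h(Y_s(u))$. Hence $Y_x(w)\ge Y_s(u)$, and so $B_j(w)\ge\frac12F_j^\alpha(Y_s(u))$. The last quantity is at most $R_c(u,w)$. Therefore $Y_c(u)\ge F^\alpha_j(Y_s(u))$, as required.

For the converse, take the domain $[0,1]$ with $a=n$. Using the least solution, put $Y_s(x)=s(x)$, $X=h$ and $B_j=\ell\circ F_j$. For $c=F_j(s)$, let $R_c$ be the crisp graph of $s$. With least fillers for the features, this is a witnessed model in which $Y_{e_j}(a)=F_j(n)$. ∎

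The constant $0$ is defined by $F(x)=F(x)$. Every dyadic $c\in[0,1)$ is $w(0)$ for a composition $w$ of $\ell$ and $h$, so it is definable.

Let $\theta_c(x)$ be $1$ if $x>c$ and $0$ otherwise. Then $\theta_0$ is the least solution of $F(x)=\max(x,F(\bar\ell(x)))$. For $c=w(0)$ we have $\theta_c=\theta_0\circ\bar w$, where $\bar w$ composes the barred functions in reverse order. The constant $1$ is $\theta_0\circ h$.

**Storing a counter in a degree.** For $N\in\mathbb N$ and $y\in[0,1]$, put $\kappa(N,y)=h^N(y/4)$. Call $\kappa(N,[0,1])$ *block $N$*. The blocks are disjoint closed intervals in increasing order. Consequently, applying a different nondecreasing function to $y$ within each block never violates monotonicity. This is what lets monotone equations perform zero tests.

**Proposition 6** *Let $k,l\ge1$, and let a definable $G$ map the first $k$ blocks into the first $l$ blocks. Then some definable $L$ satisfies, for all $N$, $y$ and $0\le j<k$,*
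$$L(\kappa(kN+j,y))=h^{lN}(G(\kappa(j,y))).$$

*Proof.* Put $c=\kappa(k-1,1)$ and take the equation
$$L(x)=\max\Bigl(G(\min(x,c)),\ \min\bigl(\theta_c(x),\,h^l(L(\bar h^k(x)))\bigr)\Bigr).$$
We use induction on $N$. For $N=0$, the second argument of $\max$ is $0$ and the first is $G(x)$. For $N>0$, the second argument has the claimed value by the induction hypothesis. It lies in a block numbered at least $l$, so it exceeds the first argument $G(c)$. ∎

We need four instances. Here $p$ is a prime and $f$ is definable.

| $L$ | $k,l$ | $G(x)$ | Image of $\kappa(N,y)$ |
|---|---|---|---|
| $f^*$ | $1,1$ | $\ell^2(f(\bar\ell^2(x)))$ | $\kappa(N,f(y))$ |
| $\mathit{Mul}_p$ | $1,p$ | $x$ | $\kappa(pN,y)$ |
| $\mathit{Div}_p$ | $p,1$ | $\min(x,\frac14)$ | $\kappa(N/p,y)$ if $p$ divides $N$, else $\kappa(\lfloor N/p\rfloor,1)$ |
| $\mathit{Clear}_p$ | $p,p$ | $\min(x,\theta_{1/4}(x))$ | $\kappa(N,0)$ if $p$ divides $N$, else $\kappa(N,y)$ |

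**Infinite systems.** A *computable system* has unknowns $F_0,F_1,\dots$ and an algorithm that outputs the equation for $F_n$ on input $n$. Each equation is $F_n=f$, with $f$ from a fixed finite set of definable functions, or $F_n=F_i\star F_j$, with $\star$ one of $\min$, $\max$ and composition.

**Proposition 7** *The component $F_0$ of the least solution of a computable system is definable. A finite system for it can be computed from the algorithm and the definitions of the functions $f$.*

*Proof.* Implement the algorithm on a deterministic counter machine [13]. Code the counters $n_1,n_2,\dots$ by $N=2^{n_1}3^{n_2}\cdots$. From the configuration $(s_0,2^n)$, the machine computes the $n$-th equation while keeping a copy of $n$. It then enters a state labelled by $f$ or by $\star$. A state labelled $\star$ has two successor states $s',s''$, from which the machine runs to $(s_0,2^i)$ and $(s_0,2^j)$, respectively.

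Consider two systems. The first has an unknown $P_{s,N}$ for every state $s$ and every $N\in\mathbb N$. The second is finite and has the equations $Q_s=\max(0^*,Q'_s)$.

| State $s$ | $P_{s,N}$ | $Q'_s$ |
|---|---|---|
| label $f$ | $f$ | $f^*$ |
| label $\star$ | $P_{s',N}\star P_{s'',N}$ | $Q_{s'}\star Q_{s''}$ |
| increment counter $p$, go to $s'$ | $P_{s',pN}$ | $\mathit{Div}_p\circ Q_{s'}\circ\mathit{Mul}_p$ |
| decrement counter $p$ and go to $s'$; if zero, go to $s''$ | $P_{s',N/p}$ if $p$ divides $N$, else $P_{s'',N}$ | $\max(\mathit{Mul}_p\circ Q_{s'}\circ\mathit{Div}_p,\ \mathit{Clear}_p\circ Q_{s''})$ |

First, the least solutions satisfy $P_{s_0,2^n}=F_n$. The functions $P_{s_0,2^n}$ solve the given system, so $F_n\le P_{s_0,2^n}$. For the other inequality, consider a configuration reachable from some $(s_0,2^n)$. Assign it $F_m$, where $m$ is the index kept at the first labelled state on its run. Assign the constant $1$ to all other configurations. Under this assignment each right-hand side is at most its left-hand side, so the assignment bounds the least solution from above.

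Second, iterate the $P$-system from $0$ and the $Q$-system from $0^*$. The latter iteration reaches the least solution, since $0^*$ lies below every right-hand side. We claim that at each stage
$$Q_s(\kappa(N,y))=\kappa(N,P_{s,N}(y)).$$
This holds initially, and it passes to limits because $\kappa(N,\cdot)$ is continuous and increasing. At a successor stage it follows directly from the tables for the first three kinds of state.

For a decrement state, suppose first that $p$ divides $N$. The two arguments of $\max$ in $Q'_s$ are then $\kappa(N,P_{s',N/p}(y))$ and $\kappa(N,0)$. If $p$ does not divide $N$, the first argument lies in a block below $N$, and the second is $\kappa(N,P_{s'',N}(y))$. In both cases the maximum is as claimed.

Taking $N=1$ gives $F_0=\bar\ell^2\circ\bar h\circ Q_{s_0}\circ h\circ\ell^2$. ∎

By naming subterms, we may use arbitrary finite terms in a computable system.

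*Proof of Theorem 2(b).* As $f$ is computable, we can enumerate the dyadic pairs $(p_n,q_n)\in[-1,1)\times[0,1)$ with $q_n=0$ or $q_n<f(\max(p_n,0))$. Read $\theta_p$ as $1$ for $p<0$. Each $\theta_{p_n}$ and each constant $q_n$ is a computable composition of $0$, $1$, $\theta_0$ and basic functions. Hence
$$F_n=\max(\min(\theta_{p_n},q_n),F_{n+1})$$
is a computable system. Its least solution has $F_0(x)=\sup\{q_n:p_n<x\}$. This equals $f(x)$, since $f$ is nondecreasing and, being computable, continuous. Now apply Propositions 7 and 5. ∎

*Proof of Theorem 2(a).* Every $\Pi^1_1$ set reduces to well-foundedness of a uniformly computable family of trees $\Lambda\subseteq\mathbb N^{<\omega}$ [20]. Given $\Lambda$, take the computable system
$$F_\sigma=\begin{cases}1&\text{if }\sigma\notin\Lambda,\\ \tau\circ G_{\sigma,0}&\text{if }\sigma\in\Lambda,\end{cases}\qquad G_{\sigma,i}=\min(F_{\sigma i},\,h\circ G_{\sigma,i+1}).$$
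Call $\sigma$ *bad* if it lies on an infinite branch of $\Lambda$.

If $F_{\sigma i}=1$ for all $i$, then $G_{\sigma,0}\ge h^k(0)$ for all $k$. So $G_{\sigma,0}=1$ and $F_\sigma=1$. By well-founded induction, the least solution has $F_\sigma=1$ whenever $\sigma$ is not bad.

For the converse, put $F_\sigma=0$ for bad $\sigma$ and $F_\sigma=1$ otherwise. Put $G_{\sigma,i}=h^{j-i}(0)$, where $j\ge i$ is least with $\sigma j$ bad, and $G_{\sigma,i}=1$ if there is no such $j$. This is a solution, because every bad node has a bad child and $h^j(0)<1$.

So the root component of the least solution is the constant $1$ if $\Lambda$ is well-founded, and the constant $0$ otherwise. Propositions 7 and 5 give $\Pi^1_1$-hardness.

For membership, take a countermodel and close its named individuals under witnesses. This gives a countable countermodel. Its role degrees, concept degrees and feature values can be coded by one real, and the conditions for being a witnessed countermodel are arithmetical in that code. Non-entailment is therefore $\Sigma^1_1$. ∎
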